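\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\avg}{\mathop{\rm avg}\nolimits}
\newcommand{\Imag}{\mathop{\rm Im}\nolimits}
\date{}

\begin{document}

\begin{flushleft}
{\Large\bf Resolution Limits of $\ell_1$ plus Total Variation Regularization and Their Implications for Super-resolution Imaging}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We determine how small the features of an image can be when it is reconstructed from Fourier data of bandwidth $B$ with an $\ell_1$ penalty of weight $\lambda_1$ and an isotropic total variation penalty of weight $\lambda_T>0$. We treat continuum images on the plane or a torus, without a positivity constraint. Our lower bounds hold for all data and depend on the weights only through $\gamma=B\lambda_T/\lambda_1$, so they constrain cross-validation and every other selection rule. For $\lambda_1=0$, no connected component of a level set fits in a disc of radius less than one quarter of the nominal resolution $2\pi/B$. On the plane, an explicit point spread function attains this radius. As $\gamma\to0$, the least possible radius on the plane is asymptotic to $(4\gamma)^{1/3}/B$. For a component that surrounds a hole, as the emission around a black-hole shadow does, it is of order $\gamma^{1/5}/B$. We also prove weaker lower bounds for a finite field of view and for a pixel grid.

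\section{Introduction}
An interferometer measures the Fourier transform of an image only up to a cutoff frequency $B$, which defines its nominal resolution $\theta=2\pi/B$. Sparse modeling is used to recover structure below this scale~\cite{Honma}. One successful penalty combines the $\ell_1$ norm with the total variation (TV)~\cite{ROF}. In simulated observations of black holes, it has given optimal resolutions of $20$--$30\%$ of $\theta$~\cite{Akiyama}.

The two weights of this penalty have to be chosen from the data. Obuchi, Ikeda, Akiyama and Kabashima~\cite{Obuchi} derived a fast approximation to the cross-validation (CV) error for this purpose, and used it to obtain an image with an optimal resolution of $25\%$ of $\theta$. Approximations of this kind have since been extended and analyzed~\cite{Wang,Auddy}. That work leaves open how much sharper the images could become with better data or a better choice of weights.

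For point sources and the $\ell_1$ norm alone, the limits are fairly well understood. In one dimension, spikes of opposite signs closer than $\theta/2$ cannot be recovered~\cite{DP}. This is a consequence of Bernstein-type inequalities for a dual certificate, and related converses appear in~\cite{Tang,DaCosta}. Positive spikes on a dark background can be recovered at much smaller separations~\cite{Donoho,DDP}. For the planar TV, a separation condition sufficient for recovery is known in the anisotropic case~\cite{HW}. In the isotropic case, the level sets of a solution solve a prescribed curvature problem, and their areas are bounded below by constants that depend on the certificate, and hence on the data~\cite{CDPP,IMS,DDPetit}. We know of no earlier sharp size bound for the isotropic TV, and of none describing its competition with the $\ell_1$ term.

In this paper, we provide such bounds. We consider continuum images on the plane or a torus, with no positivity constraint as in~\cite{Obuchi}. A \emph{feature} is a connected component of a nonzero level set. For all data, the radius $\rho$ of a disc containing a feature satisfies the following, where $\gamma=B\lambda_T/\lambda_1$.
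\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Case & Lower bound & On the plane, it is\\
\hline
any feature, $\lambda_1=0$ & $\rho\ge\theta/4$ & attained\\
any feature, $\gamma\to0$ & $(B\rho)^3\ge(4-o(1))\gamma$ & sharp, including the constant\\
feature with a hole, $\gamma\le1$ & $B\rho\ge\gamma^{1/5}/2$ & sharp in order as $\gamma\to0$\\
\hline
\end{tabular}
\end{center}
We also obtain a bound for every intermediate $\gamma$, and the sharp constant in a fifth-power law for small circular rings. The main idea is to dilate a feature and regard the integral of the certificate over it as an entire function of the dilation factor. This reduces an arbitrary planar shape to a one-dimensional extremal problem. Our results limit the imaging method of~\cite{Obuchi}; they make no claim about the accuracy of its CV formula.

\section{Problem setting}
Let $X$ be the plane $\mR^2$ or a flat torus $(\mR/L\mZ)^2$. An image is a real function $x\in L^1(X)$ whose total variation $T(x)=\int|\nabla x|$ is finite. The penalty is
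\[
R(x)=\lambda_1\|x\|_1+\lambda_TT(x),\qquad \lambda_1\ge0,\quad\lambda_T>0 .
\]
For a set $E$, we write $|E|$ for its area, $P(E)=T(1_E)$ for its perimeter, and $R(E)=R(1_E)$.

The estimator of~\cite{Obuchi} minimizes $\mathcal E(x)+R(x)$, where $\mathcal E$ is the residual sum of squares. We assume only that $\mathcal E$ depends on $x$ through its Fourier transform at angular frequencies $|k|\le B$. Every minimizer then satisfies
\begin{equation}
R(x)\le R(x')\quad\text{for all images $x'$ with the same Fourier transform as $x$ on $|k|\le B$.}\label{eq:rec}
\end{equation}
We call any image satisfying (\ref{eq:rec}) a \emph{reconstruction}. This covers any frequency coverage inside the band, any noise, all CV subsystems, and global minimizers of non-convex data terms such as those built from closure phases. We put
\[
\gamma=B\lambda_T/\lambda_1\in(0,\infty],\qquad \ell=B^{-1}\min(1,\gamma^{1/3}).
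\]

The level sets of $x$ are $L_h=\{x>h\}$ for $h>0$ and $L_h=\{x<h\}$ for $h<0$. We show below that they have smooth boundaries. A \emph{feature} $E$ is a connected component of one of them. On the torus, we consider only components that lift to a bounded subset of the plane, and identify them with such a lift. The radius of the smallest closed disc containing $E$ is denoted by $\rho(E)$. A \emph{hole} of $E$ is a bounded component of $\mR^2\setminus\overline E$.

We use two groups of standard facts.

\paragraph{Band-limited functions~\cite{Boas}.} A bounded function $\eta$ on $\mR^2$ is \emph{band-limited} if its spectrum lies in $|k|\le B$. Equivalently, it extends to an entire function with $|\eta(p+ip')|\le\|\eta\|_\infty e^{B|p'|}$. By Bernstein's inequality, each of its $j$th derivatives along unit directions is bounded by $B^j\|\eta\|_\infty$. For real $c$, the function $\cos\sqrt{c^2+B^2|p|^2}$ is band-limited, because $|\Imag\sqrt{z\cdot z}|\le|\Imag z|$ for $z\in\mathbb C^3$.

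\paragraph{Regularity~\cite[Part III]{Maggi}.} Let $q$ be smooth and bounded, and let a set of finite area in $X$ minimize $P(F)-\int_Fq$ over sets $F$. After a change on a null set, it is open and bounded by finitely many disjoint smooth closed curves, whose curvature is $q$. The regularity is local, so it also holds in the interior of a domain. We always use this representative.

\section{Certificate of a reconstruction}
We first attach a band-limited function to a reconstruction $x$. This follows the usual duality argument~\cite{CDPP,IMS}, adapted to an arbitrary data term.

Let $\mathcal N$ be the space of images whose Fourier transform vanishes on $|k|\le B$. By (\ref{eq:rec}), the linear functional $tx+f\mapsto tR(x)$, $f\in\mathcal N$, is bounded in modulus by $R$. The Hahn--Banach theorem extends it to a functional $\mathcal L$ on all images with $|\mathcal L|\le R$. Take a smooth, rapidly decaying, even kernel $\psi$ whose Fourier transform is $1$ on the band; on the torus, take the Dirichlet kernel. For any image $f$ we have $f-f*\psi\in\mathcal N$. Writing $f*\psi$ as an integral of translates of $\psi$ in $W^{1,1}$ gives
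\[
\mathcal L(f)=\mathcal L(f*\psi)=\int\eta f,\qquad \eta(p)=\mathcal L(\psi(\cdot-p)).
\]
The function $\eta$ is bounded and annihilates $\mathcal N$, so it is band-limited. Thus
\begin{equation}
\Big|\int\eta f\Big|\le R(f)\ \text{ for all images }f,\qquad \int\eta x=R(x).\label{eq:cert}
\end{equation}
On the torus, we regard $\eta$ as a periodic function on the plane. Periodizing a planar image does not increase $R$, so the inequality in (\ref{eq:cert}) holds for planar images in both cases.

Next we pass to level sets. The coarea formula gives $R(x)=\int R(L_h)\,dh$, while $\int\eta x=\int{\rm sign}(h)\int_{L_h}\eta\,dh$. Hence ${\rm sign}(h)\int_{L_h}\eta=R(L_h)$ for almost every $h$. Approaching any $h\ne0$ from the side away from zero, and using lower semicontinuity of $P$, we obtain this equality for every $h\neq0$. Since we may replace $(x,\eta)$ by $(-x,-\eta)$, we consider $h>0$ from now on. Define
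\[
q=(\eta-\lambda_1)/\lambda_T,\qquad J(F)=P(F)-\int_Fq .
\]
Then $J\ge0$ and $J(L_h)=0$, so the regularity statement applies to $L_h$. As $J$ is additive over the components of $L_h$, every feature satisfies
\begin{equation}
J(E)=0,\qquad\text{that is,}\qquad\int_E\eta=\lambda_1|E|+\lambda_TP(E).\label{eq:tight}
\end{equation}

Finally, we bound $m=\|\eta\|_\infty$. By (\ref{eq:cert}), the average of $\eta$ over a disc of radius $\ell$ has modulus at most $\lambda_1+2\lambda_T/\ell$. By Taylor's theorem and Bernstein's inequality, this average differs from the central value by at most $m(B\ell)^2/4$. Therefore
\[
m\big(1-(B\ell)^2/4\big)\le\lambda_1+2\lambda_T/\ell .
\]
The definition of $\ell$ gives $B\ell\le1$ and $\lambda_1(B\ell)^2\le\lambda_T/\ell$, and we conclude that
\begin{equation}
m\le\lambda_1+3\lambda_T/\ell .\label{eq:sup}
\end{equation}
For $\gamma\le1$, this reads $m\le\lambda_1(1+3\gamma^{2/3})$.

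\section{Size bound for a single feature}
We need one inequality for functions of one variable. It is of Duffin--Schaeffer type~\cite{DS,Boas}, and we prove the precise form used here.

\begin{lemma}\label{lem:comp}
Let $u,\beta>0$ and $\alpha\ge0$. Let $G$ be entire and real on $\mR$, with $|G(z)|\le C(1+|z|)e^{u|\Imag z|}$. Suppose that $|G(t)|\le|\beta+i\alpha t|$ on $\mR$, $G(0)=0$ and $G(1)=|\beta+i\alpha|$. Then $u+\arctan(\alpha/\beta)\ge\pi/2$.
\end{lemma}

\begin{proof}
Put $\omega(z)=(\beta+i\alpha z)e^{iuz}$ and $\omega^*(z)=(\beta-i\alpha z)e^{-iuz}$. On $\mR$, the phase of $\omega$ is the increasing function $\varphi(t)=ut+\arctan(\alpha t/\beta)$. Suppose that $\varphi_1=\varphi(1)<\pi/2$, and set
\[
U=\frac{e^{-i\varphi_1}\omega+e^{i\varphi_1}\omega^*}{2},\qquad
V=\frac{e^{-i\varphi_1}\omega-e^{i\varphi_1}\omega^*}{2i},\qquad
\Psi(z)=\frac{U(z)-G(z)}{z(z-1)V(z)} .
\]
On $\mR$ we have $U=|\omega|\cos(\varphi-\varphi_1)$ and $V=|\omega|\sin(\varphi-\varphi_1)$. In the upper half-plane $|\omega|<|\omega^*|$, and the reverse holds in the lower one. The zeros of $V$ are therefore real. They are the simple zeros $t_j$ defined by $\varphi(t_j)=\varphi_1+j\pi$. Here $t_0=1$, and all other $t_j$ lie outside $[0,1]$.

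Both $G$ and $U$ touch $|\omega|$ from below at $t=1$. Hence $U-G$ has a double zero there, and $\Psi$ is regular at $1$. At the other $t_j$, we have $(-1)^j(U-G)\ge0$ and $(-1)^jV'>0$, so the residues of $\Psi$ are nonnegative. The residue at $0$ is $\cot\varphi_1>0$.

In the upper half-plane, the Phragm\'en--Lindel\"of principle gives $|G|\le|\omega^*|$. There we also have $2|V/\omega^*|=|\zeta e^{2iuz}-1|+O(1/|z|)$ for a constant $\zeta$ of modulus one. The lower half-plane is symmetric. Consequently $\Psi=O(|z|^{-2})$ on large circles that keep a fixed distance from the zeros of $\zeta e^{2iuz}-1$. The residues must then sum to zero, a contradiction.
\end{proof}

Let $E$ be a feature. Put the origin at the center of its smallest enclosing disc, and write $\rho=\rho(E)$ and $u=B\rho$. With $\alpha^2=\lambda_1|E|$ and $\beta^2=\lambda_TP(E)$, we define
\begin{equation}
G(t)=\frac{t}{\sqrt{\alpha^2+\beta^2}}\int_E\eta(tp)\,dp .\label{eq:G}
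\end{equation}
This function has the growth required in Lemma~\ref{lem:comp}, whatever the shape of $E$. For real $t$, we have $t^2\int_E\eta(tp)\,dp=\int_{tE}\eta$ and $R(tE)=\alpha^2t^2+\beta^2|t|$. Eq~(\ref{eq:cert}) and the Cauchy--Schwarz inequality thus give
\[
|G(t)|\le\frac{\alpha^2|t|+\beta^2}{\sqrt{\alpha^2+\beta^2}}\le|\beta+i\alpha t| .
\]
By (\ref{eq:tight}), $G(1)=|\beta+i\alpha|$, and clearly $G(0)=0$. The lemma yields $u\ge\arctan(\beta/\alpha)$, which means $u\ge\pi/2$ when $\alpha=0$. With $\nu$ the outer normal, $2|E|=\int_{\partial E}p\cdot\nu\le\rho P(E)$. Hence $\beta^2/\alpha^2\ge2\lambda_T/(\lambda_1\rho)$, and
\begin{equation}
u\ge\arctan\sqrt{2\gamma/u}.\label{eq:tan}
\end{equation}

For small $\gamma$, a local argument gives a better constant. Let $c$ be the centroid of $E$. The function $t\mapsto J(c+t(E-c))$ is nonnegative and vanishes at $t=1$, so its derivative vanishes there. Together with (\ref{eq:tight}), this gives $\lambda_TP(E)=-\int_E(p-c)\cdot\nabla\eta$. Since $\int_E(p-c)=0$, we may subtract $\nabla\eta(c)$ from the gradient. Bernstein's inequality then yields
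\[
\lambda_TP(E)\le B^2m\int_E|p-c|^2\le B^2m\int_E|p|^2=\frac{B^2m}{4}\int_{\partial E}|p|^2\,p\cdot\nu\le\frac{B^2m\rho^3}{4}P(E).
\]
Thus $u^3\ge4B\lambda_T/m$, and (\ref{eq:sup}) bounds $m$. Eqs~(\ref{eq:tight}) and (\ref{eq:sup}) also give $P(E)\le3|E|/\ell$, which excludes thin filaments.

The gain from the $\ell_1$ term requires a dark background. To see this, suppose that $X$ is a torus and that $x$ is bounded below by a positive constant. Then $X$ is itself a level set, so $\int_X(\eta-\lambda_1)=0$. Apply (\ref{eq:cert}) to ${\rm const}\pm f\ge0$, with $f$ bounded. We obtain $|\int(\eta-\lambda_1)f|\le\lambda_TT(f)$. The dilation argument therefore applies to $\eta-\lambda_1$ with $\alpha=0$. We have proved the following.

\begin{theorem}\label{thm:spot}
Let $E$ be a feature of a reconstruction on the plane or a torus, and let $u=B\rho(E)$.
\begin{enumerate}
\item[(a)] $u\ge u_*(\gamma)$, where $u_*(\gamma)\in(0,\pi/2)$ solves $u_*\tan^2u_*=2\gamma$, and $u_*(\infty)=\pi/2$.
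\item[(b)] If $\gamma\le1$, then $u^3\ge4\gamma/(1+3\gamma^{2/3})$.
\item[(c)] The mean thickness $2|E|/P(E)$ is at least $2\ell/3$.
\item[(d)] On a torus, if the reconstruction is bounded below by a positive constant, then $u\ge\pi/2$ for all weights.
\end{enumerate}
\end{theorem}

\section{Handling a hole}
\subsection{Arbitrary shapes}
Suppose now that the feature $E$ has a hole $H$, bounded by a smooth Jordan curve $\Gamma$. We keep the origin and $\rho$ as above. All fourth derivatives of $q$ along unit directions are bounded by $K=B^4m/\lambda_T$. We estimate the average of $\Delta q$ over $H$ in two ways.

The lower estimate comes from moving $\Gamma$. Let $\nu$ be the outer normal of $H$, and let $\kappa$ be the curvature of $\Gamma$, positive where $H$ is convex. Since $E$ minimizes $J$, we have $q=-\kappa$ on $\Gamma$. Displacing $\Gamma$ by $s\nu$, for a small constant $s$ of either sign, changes $J$ by
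\[
2\pi s+\int_0^s\!\!\int_\Gamma q(p+\sigma\nu)(1+\sigma\kappa)\,|dp|\,d\sigma .
\]
The second derivative at $s=0$ must be nonnegative, so $\int_H\Delta q\ge\int_\Gamma\kappa^2$. The length of $\Gamma$ is $\int_\Gamma\kappa\,p\cdot\nu\le\rho\int_\Gamma|\kappa|$. The Cauchy--Schwarz inequality then gives $\int_\Gamma\kappa^2\ge\rho^{-1}\int_\Gamma|\kappa|\ge2\pi/\rho$. As $|H|\le\pi\rho^2$, we find
\begin{equation}
\avg_H\Delta q\ge2/\rho^3 .\label{eq:low}
\end{equation}

The upper estimate comes from translating $E$. The function $\Phi(v)=J(E+v)/|E|$ is nonnegative and vanishes at $0$. Its fourth derivatives are bounded by $K$, and $\Delta\Phi(v)=-\avg_{E+v}\Delta q$. Put $a_0=\Delta\Phi(0)\ge0$ and $g=\nabla\Delta\Phi(0)$. Fix a unit vector $e$, and average $(1+e\cdot n)\Phi(rn)\ge0$ over unit vectors $n$. Taylor's theorem gives
\[
\frac{a_0}{4}r^2+\frac{e\cdot g}{16}r^3+\frac K{24}r^4\ge0\qquad\text{for all real }r .
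\]
The discriminant condition is $|g|^2\le\frac{32}{3}a_0K$. It follows that
\[
\Delta\Phi(v)\ge a_0-|g||v|-K|v|^2\ge-\tfrac{11}{3}K|v|^2 .
\]
Take $v=c_H-c_E$, the difference of the centroids, so that $E+v$ and $H$ have the same centroid. The mean square distance of $H$ from its centroid is at most $\rho^2-|c_H|^2$, and likewise for $E$. Expanding $\Delta q$ to first order at $c_H$, we obtain
\begin{equation}
\avg_H\Delta q\le\tfrac{11}{3}K|c_H-c_E|^2+K\big(2\rho^2-|c_H|^2-|c_E|^2\big)\le\tfrac{44}{3}K\rho^2 .\label{eq:up}
\end{equation}
Eqs~(\ref{eq:low}) and (\ref{eq:up}) give $(B\rho)^5\ge3B\lambda_T/(22m)$. For $\gamma\le1$ we have $m\le4\lambda_1$, and hence $(B\rho)^5\ge3\gamma/88>\gamma/32$.

\subsection{Circular rings}
For an annulus $E=\{a<|p|<b\}$ with $a>0$, the best constant can be found. We choose the unit of length so that $B=1$, and assume $\lambda_1>0$. Averaging $\eta$ over rotations preserves the inequality in (\ref{eq:cert}), as well as (\ref{eq:tight}) and (\ref{eq:sup}). We may thus write $\eta(p)=\lambda_1Y(|p|^2)$ with $Y$ entire.

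The conditions $J(E)=0$ and $\partial_aJ=\partial_bJ=0$ read
\[
\int_{a^2}^{b^2}(Y-1)=2\gamma(a+b),\qquad Y(a^2)=1-\gamma/a,\qquad Y(b^2)=1+\gamma/b .
\]
The error formula of the trapezoidal rule gives a point $\xi\in(a^2,b^2)$ with
\[
-\frac{(b^2-a^2)^3}{12}Y''(\xi)=2\gamma(a+b)+\gamma\frac{(b^2-a^2)(b-a)}{2ab}=\gamma\frac{(a+b)^3}{2ab},
\]
that is,
\begin{equation}
ab(b-a)^3=-6\gamma/Y''(\xi).\label{eq:ring}
\end{equation}
The mean of $Y$ over $(a^2,b^2)$ is $1+2\gamma/(b-a)$, which exceeds both end values. Hence $Y$ has a critical point in this interval at which $Y>1$.

Consider any sequence of such rings with $b\to0$. Theorem~\ref{thm:spot} forces $\gamma\to0$. By (\ref{eq:sup}) and Montel's theorem, a subsequence of the functions $Y$ converges locally uniformly in $\mathbb C$. The limit $Y_0$ satisfies
\[
|Y_0(r^2)|\le e^{|\Imag r|},\qquad Y_0(0)=1,\qquad Y_0'(0)=0 .
\]
We compare it with the classical extremal function of Zolotarev type
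\[
Z(w)=-\cos\sqrt{\pi^2+w}=1-\frac{w^2}{8\pi^2}+O(w^3).
\]
Write $D(w)=Y_0(w)-Z(w)=d\,w^2+O(w^3)$, and consider
\[
\frac{s^2D(s^2-\pi^2)}{(s^2-\pi^2)^2\sin s}.
\]
This function is regular at $0$, and its residues at $s=\pm\pi$ both equal $-\pi^2d$. At $s=j\pi$ with $|j|\ge2$, its residue is nonnegative, since $(-1)^jD=1+(-1)^jY_0\ge0$ there. It is $O(|s|^{-2})$ on the circles $|s|=(n+\frac12)\pi$, because $|\Imag\sqrt{s^2-\pi^2}|\le|\Imag s|+\pi$. The residues therefore sum to zero, and $d\ge0$. Thus $-Y_0''(0)\le1/(4\pi^2)$. Inserting this into (\ref{eq:ring}) completes the proof of the next theorem.

\begin{theorem}\label{thm:hole}
Let $E$ be a feature of a reconstruction on the plane or a torus.
\begin{enumerate}
\item[(a)] If $\gamma\le1$ and $E$ has a hole, then $B\rho(E)\ge\gamma^{1/5}/2$.
\item[(b)] If $E$ is an annulus with radii $0<a<b$, then $B^5ab(b-a)^3\ge(24\pi^2-o(1))\gamma$, where $o(1)$ tends to zero uniformly as $Bb\to0$.
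\end{enumerate}
\end{theorem}

\section{Images attaining the bounds}
In this section $X=\mR^2$, and every frequency with $|k|\le B$ is measured.

\subsection{The point spread function of the TV}
Let $\lambda_1=0$ and $r_j=(2j+1)\pi/(2B)$. Define
\begin{equation}
x_*=\frac{16B^2}{\pi^4}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3}\,1_{\{|p|<r_j\}} .\label{eq:psf}
\end{equation}
The tails of the alternating series are $O(j^{-3})$, so the sum converges in $L^1$. Adding up the jumps gives $T(x_*)=(16B/\pi^2)\sum_j(2j+1)^{-2}=2B$.

The Fourier transform of the indicator of a disc of radius $r$ is
\[
\frac{2r}{|k|}\int_0^\pi\sin(|k|r\sin\phi)\sin\phi\,d\phi .
\]
We also use the triangular wave series behind the Riesz--Boas interpolation formula~\cite{Boas}:
\[
\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin((2j+1)v)=\frac{\pi v}{4},\qquad|v|\le\pi/2 .
\]
For $0<|k|\le B$, the Fourier transform of $x_*$ is therefore
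\[
\frac{16B}{\pi^3|k|}\int_0^\pi\frac\pi4\cdot\frac{\pi|k|\sin\phi}{2B}\,\sin\phi\,d\phi=1 .
\]
So $x_*$ has exactly the data of a unit point source.

For $0<s<1$, let $\eta_s={\rm div}\,(\sin(sB|p|)\,p/|p|)=sB\cos(sB|p|)+\sin(sB|p|)/|p|$. Its spectrum lies strictly inside the band, and it is the divergence of a field of length at most one. Any image $x'$ with the data of a unit point source thus satisfies
\[
T(x')\ge\int\eta_sx'=\eta_s(0)=2sB .
\]
Letting $s\to1$ shows that $x_*$ is a reconstruction. It is positive and constant on $|p|<r_0$, and negative on the adjacent ring. Hence it has a feature of radius exactly $r_0=\pi/(2B)=\theta/4$.

\subsection{Small discs and rings}
Let $B=1$ and $\lambda_1>0$. We choose the certificate first and the TV weight afterwards. Let $\eta$ be a radial band-limited Schwartz function with $\eta\ge-\lambda_1$ and $\max\eta>\lambda_1$, and set
\begin{equation}
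\lambda_T=\max_{0\le a<b}\ \frac1{a+b}\int_a^br\,(\eta(r)-\lambda_1)\,dr>0 .\label{eq:lamT}
\end{equation}
The maximum is attained, because $\{\eta>\lambda_1\}$ is bounded and the quotient tends to zero as $b-a\to0$. Let $E$ be a maximizing annulus, or disc if $a=0$.

The inequality in (\ref{eq:cert}) holds for this $\eta$. Indeed, by approximation and rotational averaging, it suffices to test smooth, compactly supported, radial $f$. Almost every level set of such an $f$ is a finite union of separated annuli, possibly with a central disc. On each of them, $|\int\eta|$ is at most its penalty, by (\ref{eq:lamT}) and $\eta\ge-\lambda_1$. The coarea formula finishes the check.

Any $x'$ with the same data as $1_E$ now satisfies $R(x')\ge\int\eta x'=\int_E\eta=R(E)$. Hence $1_E$ is a reconstruction. It also solves the penalized least-squares problem whose data are the low-pass part of $1_E$ plus $\eta$.

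To choose $\eta$, fix a radial Schwartz function $\chi$ with spectrum in $|k|\le1/2$, such that $0\le\chi\le1$ and $\chi=1$ only at the origin. The squared Fourier transform of a nonnegative radial bump with small support and unit mass has these properties. Fix a small $\varepsilon>0$. Below, $\tau\downarrow0$ is a second parameter.

\paragraph{Discs.} Let $\psi(r)=\chi(\varepsilon r)\cos((1-\varepsilon)r)$ and $\eta=\lambda_1(1+\tau)\psi$. We have $|\psi|<1$ away from the origin, and $\psi=1-cr^2+O(r^4)$, where $c\to1/2$ as $\varepsilon\to0$. For small $\tau$, we have $\eta\ge-\lambda_1$, and $\{\eta>\lambda_1\}$ is a disc of radius $O(\sqrt\tau)$.

A maximizer with $a>0$ would satisfy $\eta(a)=\lambda_1-\lambda_T/a<\lambda_1$. Its integral in (\ref{eq:lamT}) would then be negative. So $E$ is a disc, of radius $b=O(\sqrt\tau)$. The mean of $\eta-\lambda_1$ over $E$ is $2\lambda_T/b$, and its boundary value is $\lambda_T/b$. Subtracting gives $\lambda_T/b=\lambda_1(c+o(1))b^2/2$, that is, $b^3=(2/c+o(1))\gamma$.

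\paragraph{Rings.} Let
\[
\psi(r)=\big[1-(1-\chi(\varepsilon r))^2\big]\,Z\big((1-\varepsilon)^2r^2\big).
\]
This is again a band-limited Schwartz function with $|\psi|<1$ away from the origin. Now $\psi=1-cr^4+O(r^6)$, where $c\to1/(8\pi^2)$ as $\varepsilon\to0$. We take
\[
\eta=\lambda_1\psi(r)\big(1+2c\tau^2r^2-\tfrac89c\tau^4\big).
\]
Multiplying by a polynomial does not enlarge the spectrum, and $\eta\ge-\lambda_1$ for small $\tau$. Since $\psi\le(1+c'r^4)^{-1}$ for some $c'>0$, we have $\eta>\lambda_1$ only where $r=O(\tau)$. Uniformly for bounded $s$,
\[
\frac{\eta(\tau s)-\lambda_1}{\lambda_1c\tau^4}=\frac19-(s^2-1)^2+O(\tau^2).
\]
The limiting profile is positive near $s=1$. Its integral over every centered disc is negative, since $\int_{-1}^{w}(\frac19-v^2)\,dv<0$ for all $w>-1$. For small $\tau$, every maximizer in (\ref{eq:lamT}) therefore has $a>0$ and $b=O(\tau)$, and $\gamma$ is of exact order $\tau^5$. Moreover $Y''(\xi)\to-2c$ in (\ref{eq:ring}), so $ab(b-a)^3=(3/c+o(1))\gamma$.

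In both families, $\gamma$ is positive and continuous in $\tau$, and tends to zero with $\tau$. It thus takes every small value. Letting $\varepsilon\to0$ slowly, and combining the constructions with Theorems~\ref{thm:spot} and~\ref{thm:hole}, we arrive at our main result.

\begin{theorem}\label{thm:main}
Let $\rho_{\rm min}$ be the infimum of $\rho(E)$ over all features of all reconstructions on the plane, for given $B$ and $\gamma$. Let $\rho_{\rm hole}$ be the same infimum over features with a hole. For $\lambda_1=0$, we have $\rho_{\rm min}=\theta/4$, attained by (\ref{eq:psf}). As $\gamma\to0$,
\[
B\rho_{\rm min}=(1+o(1))(4\gamma)^{1/3},\qquad \tfrac12\gamma^{1/5}\le B\rho_{\rm hole}\le C\gamma^{1/5},
\]
where $C$ is an absolute constant. The constant $24\pi^2$ in Theorem~\ref{thm:hole}(b) cannot be increased.
\end{theorem}

\section{Finite implementations}
\subsection{Finite field of view}
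In practice the image lives on a bounded open set $\Omega$, and the frequencies need not lie on a lattice. Let the $M$ measurements be integrals over $\Omega$ against $\cos(k_\mu\cdot p)$ or $\sin(k_\mu\cdot p)$, with arbitrary $|k_\mu|\le B$. Let $\lambda_1>0$, and let $x$ minimize $\frac12\|y-Ax\|_2^2+R(x)$, with the TV taken inside $\Omega$.

The back-projected residual $\eta=A^\top(y-Ax)$ is band-limited on the whole plane. Comparison with the zero image gives $\|y-Ax\|_2\le\|y\|_2$, so $|\eta|\le\Lambda=\sqrt M\|y\|_2$. Optimality gives (\ref{eq:cert}), but only for images on $\Omega$.

Let $E$ be a component of a level set inside a disc of radius $\rho$. Suppose that the concentric disc of radius $W>\rho$ lies in $\Omega$. Eq~(\ref{eq:tight}) holds as before, and it implies $\Lambda>\lambda_1$. The function (\ref{eq:G}) obeys $|G(t)|\le|\beta+i\alpha t|$ for $|t|\le W/\rho$. For the remaining $t$, it obeys this bound multiplied by $\Lambda/\lambda_1$. We remove that factor with a Dolph--Chebyshev window~\cite{Maas}:
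\[
w(t)=\frac{\cos\big(\delta\sqrt{(t-1)^2-t_0^2}\,\big)}{\cosh(\delta t_0)},\qquad t_0=\frac W\rho-1,\qquad\cosh(\delta t_0)=\frac\Lambda{\lambda_1}.
\]
It has exponential type $\delta$ and satisfies $w(1)=1$ and $|w|\le1$ on $\mR$. Also $|w|\le\lambda_1/\Lambda$ for $|t|\ge W/\rho$. Lemma~\ref{lem:comp} thus applies to $Gw$ with $u=B\rho+\delta$. Repeating the derivation of (\ref{eq:tan}) gives the following.

\begin{theorem}\label{thm:field}
In the setting of this subsection,
\[
B'\rho\ge u_*\Big(\frac{B'\lambda_T}{\lambda_1}\Big),\qquad\text{where}\quad B'=B+\frac{{\rm arccosh}(\sqrt M\|y\|_2/\lambda_1)}{W-\rho}.
\]
\end{theorem}
The data therefore enter the bound only through a logarithm, divided by the distance to the edge of the field.

\subsection{Pixel grid}
Now let $x$ be an $n\times n$ array, and let $T$ be the discrete isotropic TV of~\cite{Obuchi}:
\[
T(x)=\sum_i\Big(\sum_{j\in\partial i}(x_j-x_i)^2\Big)^{1/2},
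\]
where $\partial i$ consists of the right and lower neighbors of $i$, when they exist. Lengths are measured in pixels. Each row of $A$ is a multiple of $\cos(k\cdot i)$ or $\sin(k\cdot i)$, with $k\in(2\pi/n)\mZ^2$ and $|k|\le B$. Let $x$ minimize $\frac12\|y-Ax\|_2^2+R(x)$.

The discrete isotropic TV has no coarea formula, but the proof of (\ref{eq:sup}) carries over. The residual map $\eta=A^\top(y-Ax)$ extends to a periodic band-limited function on the plane, and it satisfies (\ref{eq:cert}) with sums in place of integrals. Let $|\eta|$ attain its maximum $m$ over the plane at $p_0$.

Suppose that $\ell\ge1$. Take a square of $s\times s$ lattice points, with $s=\lceil\ell\rceil\le2\ell$, whose center is within $1/\sqrt2$ of $p_0$. The mean of $|p-p_0|^2$ over it is at most $(s^2+2)/6\le\ell^2$. Wrapped periodically onto the grid, its indicator has $\ell_1$ norm $s^2$ and TV at most $4s$. Since $\nabla\eta(p_0)=0$, Bernstein's inequality gives
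\[
m\big(1-(B\ell)^2/2\big)\le\lambda_1+4\lambda_T/\ell,\qquad\text{and hence}\qquad m\le\lambda_1+9\lambda_T/\ell .
\]
From $R(x)=\sum_i\eta_ix_i\le m\|x\|_1$ we obtain $T(x)\le9\|x\|_1/\ell$. For $\ell<1$, this follows from the trivial bound $T(x)\le4\|x\|_1$.

Finally, let $T_1$ and $T_2$ be the sums of the absolute horizontal and vertical differences. Join $i$ to $i+v$ by $|v_1|$ horizontal and $|v_2|$ vertical steps. This gives $\sum_i|x_{i+v}-x_i|\le|v_1|T_1+|v_2|T_2\le|v|\,T(x)$, where the sum is over pairs inside the grid.

\begin{theorem}\label{thm:grid}
In the setting of this subsection, for all data $y$ and all $v\in\mZ^2$,
\[
T(x)\le\frac9\ell\|x\|_1,\qquad\sum_i|x_{i+v}-x_i|\le\frac{9|v|}{\ell}\|x\|_1 .
\]
\end{theorem}
On the grid too, a reconstruction is thus nearly unchanged in $\ell_1$ by displacements much shorter than $\ell$.

\section{Application to the selection of weights}
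Theorems~\ref{thm:spot} and~\ref{thm:hole} hold simultaneously for all data and all weights with $\lambda_T>0$. They therefore hold at the weights returned by exact CV, by the formula of~\cite{Obuchi}, or by an oracle that knows the true image. Lower noise and denser coverage inside the band can overcome them only through the selection of a smaller ratio $\lambda_T/\lambda_1$.

This gives a necessary condition on the range of a parameter search. In the continuum model, a feature of radius $u/B$ with $u<\pi/2$ can appear only if the search includes a value $\gamma\le\frac12u\tan^2u$. For a diameter of $\theta/10$, for example, one needs $\gamma<0.017$. For small $\gamma$, halving the smallest possible feature requires dividing the ratio by about $8$. By Theorem~\ref{thm:hole}(b), halving a circular ring at the limit, with its shape unchanged, requires a factor of about $32$.

For Dataset 3 of~\cite{Obuchi}, the pixel size is $1\,\mu$as and CV selected $\lambda_T/\lambda_1=2.5$ pixels. Taking the typical value $\theta\approx25\,\mu$as~\cite{Akiyama} gives $\gamma\approx0.63$ and $u_*\approx0.875$. Theorem~\ref{thm:spot} then requires an enclosing diameter of at least about $0.28\,\theta$, while the optimal restoring beam reported in~\cite{Obuchi} has width $0.25\,\theta$. This is only a comparison of scales. The two widths are defined differently, and the experiment uses pixels and a field a few beams wide, where the correction in Theorem~\ref{thm:field} need not be small.

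\section{Conclusion}
For continuum images on the plane or a torus, we have shown that the $\ell_1$ plus TV penalty has a resolution limit that depends only on the bandwidth and the ratio of the weights. The TV alone stops at a radius of one quarter of the nominal resolution. Adding the $\ell_1$ term lowers this limit as the cube root of the ratio, but only as the fifth root for features that surround a hole. On the plane, these laws cannot be improved.

We have not determined the optimal radius at intermediate $\gamma$, or the best constant for holes of arbitrary shape. Sharpness on a torus or a pixel grid is also not claimed. A positivity constraint, as used in~\cite{Akiyama}, is outside our setting, because the bound (\ref{eq:sup}) tests the certificate against images of both signs.

\end{document}
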